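# The Exact Cost–Accuracy Frontier for Subsampled Eigenspace Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling makes spectral methods affordable on large matrices, and Davis–Kahan type bounds describe what a given sampling scheme loses. They do not say which entries should be read, or how small the error can be at a given cost. This paper answers both questions, with the exact constant, for an incoherent symmetric $p\times p$ matrix of rank $d$ and spectral gap $\delta$ observed in Gaussian noise of variance $\sigma^2$. When $T=o(p^2)$ entries are read, the minimax error is an explicit function of $c=T\delta^2/(\sigma^2p^3)$. It equals $1/(1+c)$ up to $c=1/\sqrt2$, is affine up to $c=(1+\sqrt2)/2$, and equals $1/(2c)$ afterwards. Under mild growth conditions, the lower bound covers every sampling pattern at every rank. It covers every adaptive algorithm as soon as $d$ or $c$ diverges. A nonadaptive spectral method attains the bound. In particular, column subsampling is exactly optimal if and only if $c\le1/\sqrt2$.

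## 1 Introduction

The Davis–Kahan theorem [1, 2] controls the leading eigenspace of a noisy symmetric matrix. For a large matrix, even reading all the entries may be too expensive, so the eigenspace is often computed from a sample. The two usual choices are to sample entries uniformly [3, 4] and to sample whole columns [5, 6]. For the second choice, Qing [6] proved a subsampled Davis–Kahan bound: keeping a fraction $\alpha$ of the columns multiplies the cost by $\alpha$ and the error bound by $\alpha^{-1/2}$. This describes one procedure. It leaves open the best trade-off over all procedures.

Several lines of work give partial answers. Minimax rates are known for noisy matrix completion under uniform sampling [7], and adaptive sampling helps when the signal is coherent [8]. For bounded matrices, [9, 10] determine the number of adaptive queries needed to approximate a top eigenvector, up to logarithmic factors. Results on rates cannot choose between entry sampling and column sampling, since the two have the same rate.

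Exact Bayes errors are known for fully observed spiked matrices [11] and for noise profiles fixed in advance [12, 13]. These works do not optimize the observed positions, and they do not let the positions depend on the data. For block models, Yun and Proutière [14] find optimal adaptive sampling strategies for discrete labels, at the level of error exponents.

We determine the optimal trade-off for eigenspaces. With $c=T\delta^2/(\sigma^2p^3)$, it is

$$
R(c)=\begin{cases}
\dfrac1{1+c}, & 0\le c\le c_1:=\dfrac1{\sqrt2},\\[2mm]
2\sqrt2-2-(6-4\sqrt2)\,c, & c_1\le c\le c_2:=\dfrac{1+\sqrt2}2,\\[2mm]
\dfrac1{2c}, & c\ge c_2 .
\end{cases}\tag{1}
$$

Column subsampling attains the first branch. On the middle branch, both column subsampling and uniform sampling are strictly suboptimal. There an optimal pattern consists of disjoint rectangles, which become squares at $c=c_2$.

The main work is the lower bound. We apply the Cramér–Rao inequality to the posterior law, whose form does not depend on how the entries were selected. This bounds the error by the inverse trace of a random matrix supported on the entries that were read. We then show that the spectrum of this matrix obeys the Dyson equation of its realized pattern, although the pattern depends on the noise. Finally, we optimize the solution of that equation over all patterns in closed form.

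Section 2 states the problem and the algorithm. Section 3 contains the main theorem, and Section 4 compares sampling schemes. Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation

Let $\mathcal M$ be the class of matrices $\Sigma=V\Lambda V^\top$, where $V\in\mathbb R^{p\times d}$ has orthonormal columns, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and

$$
\min_k|\lambda_k|\ge\delta,\qquad \max_i\|V_{i,:}\|^2\le\mu d/p .
$$

The signs of the eigenvalues and the condition number are unrestricted. The data matrix is $\hat\Sigma=\Sigma+E$, where $E$ is symmetric and $(E_{ij})_{i\le j}$ are independent $N(0,\sigma^2)$ variables.

An *algorithm with budget $T$* reads at most $T$ entries of $\hat\Sigma$ and returns $\hat V\in\mathbb R^{p\times d}$ with orthonormal columns. The positions $(i,j)$ and $(j,i)$ count as one entry. The algorithm knows $d,\mu,\delta,\sigma$, may be randomized, and has unlimited computing power. An *adaptive* algorithm may choose each position using the values already read. A *nonadaptive* algorithm chooses all positions beforehand.

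The loss is the mean squared sine of the principal angles,

$$
\mathcal L(\hat V,V)=\tfrac1d\|\sin\Theta(\hat V,V)\|_F^2=\tfrac1d\|(I-\hat V\hat V^\top)V\|_F^2 .
$$

The *worst-case risk* of an algorithm is $\sup_{\Sigma\in\mathcal M}\mathbb E\mathcal L$. Its infima over adaptive and nonadaptive algorithms are denoted by $\mathrm{Risk}_{\rm ad}\le\mathrm{Risk}_{\rm na}$. Put

$$
n=\frac Tp,\qquad c=\frac{T\delta^2}{\sigma^2p^3}.
$$

Thus the budget pays for $n$ columns. All parameters may depend on $p$, and as $p\to\infty$ we assume

$$
\mu\ge2,\qquad \mu d\log p=o(n),\qquad n=o(p),\qquad c\le p^{O(1)}. \tag{A}
$$

The second condition is the sampling condition of [6] with a diverging constant. The third says that a vanishing fraction of the matrix is read.

The following procedure will attain (1). Throughout, $\tau=\sqrt2-1$, so that the middle branch of (1) is $2\tau-2\tau^2c$.

**Algorithm 1 (tiled subsampling, with tolerance $0<\varepsilon\le1/4$).**

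1. If $c\le c_1+\varepsilon$, read $\lfloor n\rfloor$ uniformly chosen columns, return their leading $d$ left singular vectors, and stop.
2. Otherwise set
$$k=\max\Big\{4c,\frac1{\tau(c-c_1)}\Big\},\qquad \beta=\frac{1-\sqrt{1-4c/k}}2,\qquad \ell=\Big\lceil\frac{pc}{(1-\varepsilon)nk}\Big\rceil .$$
3. Split $\{1,\dots,p\}$ uniformly at random into $\ell$ groups of equal size. Split each group at random into parts $A$ and $B$ in proportions $1-\beta$ and $\beta$. Sizes are rounded.
4. In each group, read the *tile* $\hat\Sigma_{A,B}$. Let $P_A$ and $P_B$ project onto its leading $d$ left and right singular vectors. Let $P$ be the $p\times p$ block-diagonal projection formed by all these blocks.
5. Read $H=\hat\Sigma_{:,J}$ for an independent uniform set $J$ of $\lfloor\varepsilon n/2\rfloor$ columns. Return the leading $d$ left singular vectors of $PH$.

The tiles determine the accuracy, and the columns $J$ put the local estimates in a common basis. If a rank-$d$ truncated SVD of an $a\times b$ matrix is charged $O(dab)$ operations, as in [6], the total cost is $O(dT)$.

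We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. The rows of $V$ indexed by $A$ form $V_A$. The letter $C$ denotes absolute constants.

## 3 Main Results

### 3.1 Preliminary Lemmas

The first three lemmas give the lower bound. Lemma 3.1 is a matrix Cramér–Rao inequality. Applying such an inequality to the posterior, and averaging only after inversion, is the idea of the tighter Bayesian bound in [15].

**Lemma 3.1.** *Let $X\in\mathbb R^{p\times d}$ have density $f^2$, where $f\ge0$ is smooth and compactly supported. Define*
$$
M_{ij}=-\frac1d\sum_{k=1}^d\mathbb E\,\frac{\partial^2\log f^2}{\partial X_{ik}\,\partial X_{jk}} .
$$
*Then $M$ is positive definite, and $\mathbb E\|X-A\|_F^2\ge d\operatorname{tr}M^{-1}$ for every fixed matrix $A$.*

We next describe the matrix that will approximate $M$. Let $Z_1,\dots,Z_T$ be independent standard normal variables. Let $\{a_t,b_t\}$, $t\le T$, be distinct unordered pairs of indices, with $a_t=b_t$ allowed. Assume that $\{a_t,b_t\}$ is a function of $Z_1,\dots,Z_{t-1}$ and of a random element $\omega$ independent of all the $Z_t$.

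Given $s>0$, define symmetric matrices $S$ and $W$ by

$$
S_{a_tb_t}=s,\qquad W_{a_tb_t}=\sqrt s\,Z_t\qquad(a_t\ne b_t),
$$

with all other entries zero. Given $L\ge1$, put

$$
r_i=\sum_jS_{ij},\qquad \mathcal I=\{i:r_i\le L\},\qquad \mathcal B=I+\operatorname{diag}(r)-W .
$$

The matrix $\mathcal B$ is a weighted Bethe Hessian [16]. The Dyson equation of its submatrix $\mathcal B_{\mathcal I\mathcal I}$ is

$$
g_i(z)=\Big(z+1+r_i-\sum_{j\in\mathcal I}S_{ij}\,g_j(z)\Big)^{-1},\qquad i\in\mathcal I,\quad\operatorname{Re}z>0. \tag{2}
$$

We use the solution obtained by iterating (2) from zero. By induction, the iterates are holomorphic and have modulus at most one. They increase when $z$ is real. By Vitali's theorem they converge on the whole half-plane, so $g$ is holomorphic and $|g_i|\le1$.

For independent entries with a deterministic variance profile, equations of this form are classical [17]. In the next lemma the profile $S$, and hence $g$, depends on the entries.

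**Lemma 3.2.** *There are constants $\eta_0$ and $C_L$, depending only on $L$, such that for $s\le1/2$ and $z=1+\mathrm i\eta$ with $\eta\ge\eta_0$,*
$$
\mathbb E\Big|\operatorname{tr}(\mathcal B_{\mathcal I\mathcal I}+z)^{-1}-\sum_{i\in\mathcal I}g_i(z)\Big|\le C_L\,p\,s^{1/8}.
$$

The third lemma is deterministic. It is where the curve (1) comes from.

**Lemma 3.3.** *If $\sum_{i<j}S_{ij}\le cp$ with $c>0$, then for every real $z>0$,*
$$
\frac1p\sum_{i\in\mathcal I}g_i(z)\ge R(c)-z-\frac{2c}L .
$$

The upper bound needs the error within one tile. For fixed rank and fixed singular values the formula below is known [18]. We need it for growing rank and arbitrary condition number.

**Lemma 3.4.** *Let $Y_0\in\mathbb R^{n_1\times n_2}$ have rank $d$, left singular vectors $U$, and $\sigma_d(Y_0)^2\ge\theta n_2$. Let $N$ have independent standard normal entries, and let $\hat U$ contain the leading $d$ left singular vectors of $Y_0+N$. If $d=o(n_2)$, $n_1/n_2\to\gamma\in(0,\infty)$ and $\theta\to\theta_0\in(\sqrt\gamma,\infty]$, then*
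$$
\mathbb E\,\mathcal L(\hat U,U)\le(1+o(1))\frac{\gamma(1+\theta)}{\theta(\theta+\gamma)} .
$$

### 3.2 Main Theorem

**Theorem 3.5.** *Assume* (A).

1. *For fixed $\varepsilon$ and large $p$, Algorithm 1 reads at most $T$ entries. Its worst-case risk is at most $(1+o(1))R(c)/(1-\varepsilon)$.*
2. *If $\max\{d,c\}\to\infty$, then $\mathrm{Risk}_{\rm ad}=(1+o(1))R(c)$.*
3. *If $\mu d\to\infty$, then $\mathrm{Risk}_{\rm na}=(1+o(1))R(c)$.*

An algorithm that runs in time $T$ reads at most $T$ entries, so part 2 is also an unconditional lower bound on running time. In its range, adaptivity and unlimited computation together give no asymptotic improvement over Algorithm 1.

**Remark 3.6 (On the growth conditions).** The divergences in parts 2 and 3 may be arbitrarily slow. Part 3 covers every fixed rank, provided $\mu\to\infty$. This is already needed for $\mathcal M$ to contain a typical uniformly random eigenspace of that rank. The condition in part 2 cannot be removed, as Theorem 4.2 shows.

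**Remark 3.7 (On the shape of the curve).** Think of $m_i=1-g_i$ as the accuracy of row $i$. As $z\downarrow0$, equation (2) becomes $m_i/(1-m_i)=\sum_jS_{ij}m_j$. An entry therefore helps each endpoint in proportion to the accuracy of the other. Column subsampling pairs every row with almost perfectly known columns, so each entry is fully useful to one endpoint. A square tile makes each entry partly useful to both. The first arrangement is better at low accuracy and the second at high accuracy.

## 4 Practical Implications

### 4.1 Columns Versus Uniform Sampling

**Theorem 4.1.** *Assume* (A).

1. *The leading $d$ left singular vectors of $\lfloor n\rfloor$ uniformly chosen columns have worst-case risk $(1+o(1))/(1+c)$.*
2. *Let $c>0$ be fixed and $\mu d\to\infty$. Suppose a nonadaptive algorithm reads at most $(2+o(1))n$ entries in every row, with probability tending to one. Then its worst-case risk is at least $\min\{1,1/(2c)\}-o(1)$.*

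Part 2 applies to uniform entry sampling followed by any estimator. The table evaluates the three formulas.

| $c$ | 0.25 | 0.5 | $c_1$ | 1 | $c_2$ | 2 | 10 |
|---|---|---|---|---|---|---|---|
| Column subsampling | 0.800 | 0.667 | 0.586 | 0.500 | 0.453 | 0.333 | 0.091 |
| Uniform sampling (lower bound) | 1 | 1 | 0.707 | 0.500 | 0.414 | 0.250 | 0.050 |
| Optimum $R(c)$ | 0.800 | 0.667 | 0.586 | 0.485 | 0.414 | 0.250 | 0.050 |

For $c\le1/2$, uniform sampling does no better than guessing in the worst case, while column subsampling is optimal. For large $c$, column subsampling needs twice the optimal budget.

For comparison, $\|E\|_2\sim2\sigma\sqrt p$ in our model. With $\alpha=T/p^2$, the bound of [6] therefore gives $\mathcal L\le64/c$ to leading order, and it requires $c\ge32$.

### 4.2 When Adaptivity Helps

**Theorem 4.2.** *Assume* (A)*, let $d=1$, and fix $c\in(0,c_1]$. Then $\limsup\mathrm{Risk}_{\rm ad}<R(c)$.*

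At rank one, an algorithm can cheaply search for unusually informative columns, and it can exploit their absence if there are none. Theorem 3.5 shows that every gain of this kind disappears in the worst case as the rank grows.

## 5 Conclusion

We have found the smallest eigenspace error attainable from a given number of entries, together with a spectral method that attains it. The optimal pattern changes from columns to rectangles to squares at two explicit budgets. The result is proved for Gaussian noise, and Algorithm 1 uses the values of $d$ and $\delta/\sigma$. The exact adaptive risk remains open when $d$ and $c$ both stay bounded. By Theorem 4.2, it can differ from $R(c)$.

## Appendix A. Technical Proofs

We scale so that $\sigma=1$. An event has *overwhelming probability* if its complement has probability $O(p^{-a})$ for every fixed $a$. Since $\mathcal L\le1$ and $c\le p^{O(1)}$, such complements contribute $o(R(c))$ to the risk. We use three standard facts.

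**(F1)** Let $Y=AK+N$, where $A$ has $d$ columns and $\sigma_d(K)>0$. If $\hat P$ projects onto the leading $d$ left singular vectors of $Y$, then $\|(I-\hat P)A\|_2\le2\|N\|_2/\sigma_d(K)$. This follows from $\|(I-\hat P)Y\|_2=\sigma_{d+1}(Y)\le\|N\|_2$.

**(F2)** Let an $a\times b$ matrix have independent, centered, isotropic rows with sub-Gaussian norm at most an absolute constant. Its singular values lie in $\sqrt a\pm C(\sqrt b+x)$ with probability at least $1-2e^{-x^2}$ [19, Theorem 4.6.1].

**(F3)** For a uniformly random set $A$ of given size and $0<x<1$, we have $\|\frac p{|A|}V_A^\top V_A-I\|_2\le x$ with probability at least $1-2d\exp(-x^2|A|/(3\mu d))$ [20, Theorem 2.2]. If $|A|$ has order at least $n$, this norm is therefore $o(1)$ with overwhelming probability.

### A.1 Proof of Lemma 3.1

Let $\Psi=-\nabla\log f^2\in\mathbb R^{p\times d}$, defined where $f>0$. For any two coordinates $u,v$,

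$$
-f^2\,\partial_u\partial_v\log f^2=2\,\partial_uf\,\partial_vf-2f\,\partial_u\partial_vf .
$$

The right side vanishes where $f=0$, and its integral is $4\int\partial_uf\,\partial_vf$. Hence $\mathbb E\Psi\Psi^\top=dM$. Integration by parts also gives $\mathbb E(X-A)\Psi^\top=dI_p$, so $M$ is nonsingular. Finally,

$$
0\le\mathbb E\|X-A-M^{-1}\Psi\|_F^2=\mathbb E\|X-A\|_F^2-d\operatorname{tr}M^{-1}.\qquad\square
$$

### A.2 Proof of Lemma 3.2

We follow the resolvent along a flow that makes it nearly a martingale, in the spirit of the random characteristics of von Soosten and Warzel [21]. The flow must start from $g$, which depends on the future. We therefore begin by revealing an approximation of $g$.

Condition on $\omega$ throughout. Take $\eta\ge8L$ and put $\rho=2/\eta\le1/4$.

**Step 1: Revealing the final profile.** Write $1/g_i=z+1+u_i$, so that $|u_i|\le2L$. Round the real and imaginary parts of $u_i$ toward zero to multiples of $s$, obtaining $\tilde u_i$. Put $\tilde g_i=(z+1+\tilde u_i)^{-1}$. Then $|\tilde g_i|\le\rho$ and $|\tilde g_i-g_i|\le s$. The label $(\mathcal I,\tilde u)$ takes at most $(CL/s)^{2p}$ values.

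Condition on a value of the label that has probability $q>0$. The conditional law of $(Z_t)$ has relative entropy $\log(1/q)$ with respect to the standard Gaussian law. Under this conditional law, define $Z_t'$ as the image of $Z_t$ under the monotone map that sends its law given $Z_1,\dots,Z_{t-1}$ to $N(0,1)$.

Talagrand's inequality [22] bounds the mean squared displacement of this map by twice the relative entropy. The chain rule then gives $\sum_t\mathbb E(Z_t-Z_t')^2\le2\log(1/q)$. Let $W'$ be built from $Z'$ on the same pairs. Averaging over the label yields $\mathbb E\|W-W'\|_F^2\le Cps\log(CL/s)$, and so

$$
\mathbb E\|W-W'\|_*\le C_L\,p\,s^{1/8}. \tag{3}
$$

In Steps 2 and 3 we condition on the label, so that $\mathcal I$ and $\tilde g$ are fixed. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. The pair $\{a_t,b_t\}$ is $\mathcal F_{t-1}$-measurable. The variable $Z_t'$ is $\mathcal F_t$-measurable, standard normal, and independent of $\mathcal F_{t-1}$.

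**Step 2: The flow.** All matrices are now indexed by $\mathcal I$. Call step $t$ *active* if $a=a_t$ and $b=b_t$ are distinct elements of $\mathcal I$. Each index takes part in at most $L/s$ active steps.

Set $A_0=\operatorname{diag}(1/\tilde g)$ and $G_t=A_t^{-1}$. Inactive steps change nothing. At an active step, put

$$
K_t=e_ae_b^\top+e_be_a^\top,\qquad A_t=A_{t-1}-\sqrt s\,Z_t'K_t+sK_tG_{t-1}K_t .
$$

These matrices are complex symmetric. We claim that $\|G_t\|_2\le\rho$ for all $t$. Suppose this holds before time $t$. The accumulated terms $sKGK$ then have absolute row and column sums at most $2L$. Hence $A_t$ is the sum of $\mathrm i\eta I$, a real symmetric matrix, and a matrix of norm at most $4L$. Its least singular value is at least $\eta-4L\ge\eta/2$, which proves the claim.

At an active step, abbreviate $G=G_{t-1}$, $K=K_t$ and $Z=Z_t'$. The resolvent expansion to second order gives

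$$
G_t-G=\sqrt s\,Z\,GKG+s(Z^2-1)\,GKGKG+\mathcal E,\qquad\|\mathcal E\|_2\le Cs^{3/2}(1+|Z|)^3. \tag{4}
$$

Every matrix in (4) has range in the span of $Ge_a$ and $Ge_b$, and so has rank at most two. The first two terms have conditional mean zero.

**Step 3: A weighted potential.** Put $D_t=G_t-\operatorname{diag}(\tilde g)$. Let $r_i(t)\le L$ be $s$ times the number of active steps involving $i$ up to time $t$. Define

$$
w_{ij}(t)=4-\mathbf 1\{\{i,j\}\text{ was active by time }t\}-\frac{r_i(t)+r_j(t)}L,\qquad
\Phi_t=\sum_{i,j}w_{ij}(t)\,|(D_t)_{ij}|^4 .
$$

The weights $w_{ij}(t)$ lie in $[1,4]$ and are $\mathcal F_{t-1}$-measurable. Also $\Phi_0=0$.

Fix an active step. Put $F_{ij}=|(D_{t-1})_{ij}|^2$ and $\phi_t=\|Fe_a\|^2+\|Fe_b\|^2$. The symmetric matrix $F$ has row sums at most $\|D_{t-1}\|_2^2\le4\rho^2$, so $\|F\|_2\le4\rho^2\le1$. The pair $\{a,b\}$ has not been used before. Updating the weights therefore changes the potential by exactly

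$$
-2F_{ab}^2-\frac{2s}L\phi_t. \tag{5}
$$

To account for the change in $D$, apply entrywise the inequality

$$
|x+y|^4\le|x|^4+4|x|^2\operatorname{Re}(\bar xy)+6|x|^2|y|^2+4|x||y|^3+|y|^4,
$$

with $x=(D_{t-1})_{ij}$ and $y=(G_t-G)_{ij}$, and take conditional expectations.

Only $\mathcal E$ contributes to the linear term. Its singular value decomposition has at most two terms, so $\sum_{ij}F_{ij}|\mathcal E_{ij}|\le2\|F\|_2\|\mathcal E\|_2$. The linear term is thus at most $Cs^{3/2}$. The cubic and quartic terms obey the same bound, because $\|G_t-G\|_F\le C\sqrt s(1+|Z|)$.

By (4) and symmetry, the quadratic term is at most $Cs\sum_{ij}|G_{ia}|^2F_{ij}|G_{bj}|^2+Cs^2$. Since $|G_{ia}|^2\le2\rho^2\mathbf 1\{i=a\}+2F_{ia}$,

$$
\sum_{i,j}|G_{ia}|^2F_{ij}|G_{bj}|^2\le4\big(\rho^4F+2\rho^2F^2+F^3\big)_{ab}\le12\rho^2(F_{ab}+\phi_t).
$$

Choose $\eta_0$ so large that the quadratic term is at most $\frac sL(F_{ab}+\phi_t)+Cs^2$. Add (5) and use $sF_{ab}-2F_{ab}^2\le s^2$. This gives

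$$
\mathbb E[\Phi_t-\Phi_{t-1}\mid\mathcal F_{t-1}]\le-\frac sL\phi_t+Cs^{3/2}.
$$

There are at most $Lp/s$ active steps. Summing over them,

$$
\mathbb E\Phi_T+\frac sL\,\mathbb E\sum_{t\text{ active}}\phi_t\le CLp\sqrt s. \tag{6}
$$

**Step 4: The endpoint.** By Hölder's inequality and (6),

$$
\mathbb E|\operatorname{tr}D_T|\le p^{3/4}(\mathbb E\Phi_T)^{1/4}\le C_Lps^{1/8}.
$$

Substituting $G_{t-1}=\operatorname{diag}(\tilde g)+D_{t-1}$ in the flow gives

$$
A_T=\operatorname{diag}\Big(z+1+\tilde u_i+\sum_{j\in\mathcal I}S_{ij}\tilde g_j\Big)-W'_{\mathcal I\mathcal I}+s\sum_{t\text{ active}}K_tD_{t-1}K_t .
$$

By (2), the entries of the first matrix are $z+1+r_i+O(Ls)$. Moreover $\|K_tD_{t-1}K_t\|_*\le4\phi_t^{1/4}$. Hölder's inequality and (6) therefore bound the expected nuclear norm of the last term by $C_Lps^{1/8}$.

Together with (3), this shows that $\mathbb E\|A_T-(\mathcal B_{\mathcal I\mathcal I}+z)\|_*\le C_Lps^{1/8}$. Both matrices have inverses of norm at most one, so the traces of their inverses differ by at most this nuclear norm. Since $\operatorname{tr}G_T=\sum_i\tilde g_i+\operatorname{tr}D_T$ and $|\tilde g_i-g_i|\le s$, the lemma follows. $\square$

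### A.3 Proof of Lemma 3.3

Put $m_i=1-g_i(z)\in(0,1)$ for $i\in\mathcal I$, and $m_i=1$ for the other indices. There are at most $2cp/L$ of the latter. Equation (2) reads

$$
\frac{m_i}{1-m_i}=z+\sum_jS_{ij}m_j\qquad(i\in\mathcal I). \tag{7}
$$

Fix $\vartheta\in(0,1)$ and let $\pi(x)=(x-\vartheta)_+(1-x)/x$ on $(0,1]$. Then $0\le\pi\le(1-\sqrt\vartheta)^2$. Multiplying (7) by $\pi(m_i)$ and summing gives

$$
\sum_{i=1}^p(m_i-\vartheta)\le\frac{2cp}L+pz+\sum_{i<j}S_{ij}\big[\pi(m_i)m_j+\pi(m_j)m_i\big]. \tag{8}
$$

We claim that for all $x,y\in(0,1]$,

$$
\pi(x)y+\pi(y)x\le\kappa(\vartheta):=\max\Big\{(1-\sqrt\vartheta)^2,\ \frac{(1-\vartheta)^2}2\Big\}. \tag{9}
$$

This is clear if $\min\{x,y\}\le\vartheta$. Otherwise, with $w=1/x+1/y$, the left side equals

$$
f(x,y):=2\vartheta+xy\big[(1+\vartheta)w-\vartheta w^2-2\big].
$$

On a level curve of $w$ in $(0,1]^2$, the function $f$ is affine in $xy$. On that curve, $xy$ is smallest at $x=y$ and largest where one coordinate equals one. It therefore suffices to note that

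$$
f(x,x)=2(x-\vartheta)(1-x)\le\frac{(1-\vartheta)^2}2,\qquad f(1,y)=1+\vartheta-y-\frac\vartheta y\le(1-\sqrt\vartheta)^2 .
$$

This proves (9). By (8) and (9),

$$
\frac1p\sum_{i\in\mathcal I}g_i\ge1-\vartheta-c\,\kappa(\vartheta)-z-\frac{2c}L .
$$

The first term in the definition of $\kappa$ attains the maximum exactly when $\sqrt\vartheta\le\tau$. Choose $\sqrt\vartheta=c/(1+c)$ if $c\le c_1$, $\sqrt\vartheta=\tau$ if $c_1\le c\le c_2$, and $\vartheta=1-1/c$ if $c\ge c_2$. In each case $1-\vartheta-c\kappa(\vartheta)=R(c)$. $\square$

### A.4 Proof of Lemma 3.4

By rotation invariance, assume that $Y_0$ is supported on its upper left $d\times d$ block. Let $Y_1$ and $N_2$ be the first $d$ rows and the remaining rows of $Y=Y_0+N$. Put $\mathcal W=N_2^\top N_2/n_2$, and let the columns of $Q$ be an orthonormal basis of the row space of $Y_1$. Applying (F2) to the two column blocks of the noise in $Y_1$ gives

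$$
Y^\top Y/n_2=\mathcal W+Y_1^\top Y_1/n_2\succeq\mathcal W+aQQ^\top,\qquad a=(1-o_P(1))(1+\theta).
$$

The spectral distribution of $\mathcal W$ converges to a Marchenko–Pastur law $\varpi$, and $\|\mathcal W\|_2\to\lambda_+=(1+\sqrt\gamma)^2$ in probability [23]. The map $\lambda(u)=(1+u)(1+\gamma/u)$ increases from $(\sqrt\gamma,\infty)$ onto $(\lambda_+,\infty)$. The transform $m(\lambda)=\int(\lambda-x)^{-1}d\varpi(x)$ satisfies $m(\lambda(u))=1/(1+u)$.

The matrix $\mathcal W$ is orthogonally invariant and independent of $Q$. Concentration on the sphere, with a union bound over a net of size $9^d=e^{o(n_2)}$, shows that for bounded continuous $f$,

$$
\Big\|Q^\top f(\mathcal W)Q-\Big(\int f\,d\varpi\Big)I\Big\|_2\to0\quad\text{in probability}. \tag{10}
$$

We claim that the top $d$ eigenvalues of $Y^\top Y/n_2$ have the form $\lambda(u)$ with $u\ge(1-o_P(1))\theta$. If $\theta_0=\infty$, this holds because they are at least $a$. Otherwise fix $u\in(\sqrt\gamma,\theta_0)$. By (10), $aQ^\top(\lambda(u)-\mathcal W)^{-1}Q\succ I$ with probability tending to one. By Sylvester's law of inertia, $\mathcal W+aQQ^\top-\lambda(u)I$ then has $d$ positive eigenvalues. This proves the claim.

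Let $\lambda=\lambda(u)$ be one of these eigenvalues, with unit eigenvector $v$. Then $q=(I-\mathcal W/\lambda)v$ lies in the range of $Q$. The convergence in (10) is uniform over the functions $(1-x/\lambda)^{-2}$ and $x(1-x/\lambda)^{-2}$ for $\lambda$ bounded away from $\lambda_+$, since these are bounded and equicontinuous near $[0,\lambda_+]$. Hence

$$
v^\top\mathcal Wv=\frac{q^\top\mathcal W(I-\mathcal W/\lambda)^{-2}q}{q^\top(I-\mathcal W/\lambda)^{-2}q}
=\lambda+\frac{m(\lambda)}{m'(\lambda)}+o_P(1)=\gamma\Big(1+\frac1u\Big)^2+o_P(1),
$$

uniformly over the $d$ eigenvectors. The corresponding left singular vector has squared distance

$$
\frac{v^\top\mathcal Wv}\lambda=(1+o_P(1))\frac{\gamma(1+u)}{u(u+\gamma)}
$$

from the range of $U$. The last fraction decreases in $u$. Averaging over the $d$ vectors proves the bound in probability.

By (F1), $\theta\mathcal L\le4\|N\|_2^2/n_2$, which is bounded in $L^2$. The bound therefore also holds in expectation. $\square$

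### A.5 Proof of Theorem 3.5: Upper Bound

We may pass to subsequences along which $c$ and $\beta$ converge, allowing $c\to\infty$.

**Step 1: Columns.** Let $|J|=\lfloor n\rfloor$, $H=\hat\Sigma_{:,J}$, $N=E_{:,J}$ and $N_\perp=(I-VV^\top)N$. The estimates in this step hold with overwhelming probability.

The symmetric Gaussian block $E_{J,J}$ has norm $o(\sqrt p)$, and the other entries of $N$ are independent. By (F2), $\|V^\top N\|_2=o(\sqrt p)$ and $\|N_\perp^\top N_\perp-pI\|_2=o(p)$. With $K=\Lambda V_J^\top+V^\top N$, we have

$$
H^\top H=K^\top K+N_\perp^\top N_\perp .
$$

Order the $\lambda_j$ by decreasing modulus. By (F3) and Weyl's inequality, $\sigma_j(H)^2=(1+o(1))\,p\,(1+c\lambda_j^2/\delta^2)$ uniformly in $j\le d$. If $\hat v_j,\hat u_j$ are the left and right singular vectors, then $(I-VV^\top)\hat v_j=N_\perp\hat u_j/\sigma_j(H)$. Therefore

$$
\mathcal L=\frac{1+o(1)}d\sum_{j=1}^d\frac1{1+c\lambda_j^2/\delta^2}\le\frac{1+o(1)}{1+c}. \tag{11}
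$$

On the middle branch, $(1+c)R(c)=1-2\tau^2(c-c_1)^2$. Thus (11) proves part 1 when $c\le c_1+\varepsilon$.

**Step 2: Tiles.** Now let $c>c_1+\varepsilon$. Then $k/c$ is bounded and $\beta(1-\beta)=c/k$. Hence $\ell\to\infty$, and all tile dimensions have order $n$. The tiles contain $(1-\varepsilon+o(1))T$ entries and $H$ contains at most $\varepsilon T/2$, so the budget is respected.

Put $k_1=(1-\beta)k$, $k_2=\beta k$ and $k_i'=(1-\varepsilon)k_i$. By (F3), with overwhelming probability every part $A$ satisfies $V_A^\top V_A=\frac{|A|}p(I+o(1))$, and likewise every part $B$. Condition on such a partition.

Apply Lemma 3.4 to $Y_0=V_A\Lambda V_B^\top$, with $\gamma=\lim k_1/k_2$ and $\theta=(1-o(1))k_1'$. Its hypothesis on $\theta$ holds because $k_1'k_2'\ge4c^2(1-\varepsilon)^2\ge9/8$. We obtain

$$
\frac1d\,\mathbb E\|(I-P_A)V_A\|_F^2\le(1+o(1))\frac{|A|}p\cdot\frac{1+k_1'}{k_1'(1+k_2')} .
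$$

The transposed tile gives the same bound for $B$, with the indices exchanged. Summing over all parts,

$$
\frac1d\,\mathbb E\|(I-P)V\|_F^2\le\frac{1+o(1)}{(1-\varepsilon)k}\Big(\frac{1+k_1'}{1+k_2'}+\frac{1+k_2'}{1+k_1'}\Big)\le\frac{1+o(1)}{1-\varepsilon}\,\psi(c,k),
$$

where

$$
\psi(c,k)=\frac1k\Big(\frac{1+k_1}{1+k_2}+\frac{1+k_2}{1+k_1}\Big)=\frac{k^2+2(1-c)k+2}{k\,((1+c)k+1)} .
$$

The second inequality holds because replacing $k_i'$ by $k_i$ moves the two ratios away from one. Direct expansion gives

$$
\psi(c,4c)=\frac1{2c},\qquad \psi(c,k)=2\tau-2\tau^2c+\frac{2\,(\tau(c-c_1)k-1)^2}{k\,((1+c)k+1)} .
$$

Algorithm 1 uses $k=1/(\tau(c-c_1))$ when $c\le c_2$ and $k=4c$ otherwise. In both cases $\psi(c,k)=R(c)$.

**Step 3: Alignment.** Let $J$ be the column set in step 5 of the algorithm, and let $N=E_{:,J}$. Condition on $J$ and the partition. Form $N'$ by replacing $N_{ij}$ with a fresh standard normal variable whenever $i\in J$ or $i$ and $j$ lie in the same group. Then $N'$ has independent entries and is independent of $P$.

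The difference $N-N'$ is the sum of a $J\times J$ block and a block-diagonal matrix. All the blocks are Gaussian and have dimensions $O(n)$. Moreover $\operatorname{rank}P=2\ell d=o(p)$. By (F2), with overwhelming probability,

$$
\|PN\|_2\le\|PN'\|_2+\|N-N'\|_2=o(\sqrt p).
$$

By (F3), $\sigma_d(\Lambda V_J^\top)^2\ge\varepsilon cp/3$ with overwhelming probability. Applying (F1) to $PH=(PV)\Lambda V_J^\top+PN$ gives $\|(I-\hat V\hat V^\top)PV\|_2=o(c^{-1/2})$. Consequently,

$$
\mathcal L^{1/2}\le d^{-1/2}\|(I-P)V\|_F+o(c^{-1/2}).
$$

Since $R(c)$ has order $1/c$ in this range, Step 2 completes part 1. Letting $\varepsilon\downarrow0$ gives the upper bounds in parts 2 and 3. $\square$

### A.6 Proof of Theorem 3.5: Lower Bound

Fix an algorithm with worst-case risk $\mathcal R$. We may assume that it reads exactly $T$ distinct entries. By passing to subsequences, it suffices to treat three cases:

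- (a) $c\to\infty$;
- (b) $c$ is bounded and $d\to\infty$;
- (c) $c$ is bounded, $d$ is constant, $\mu\to\infty$, and the algorithm is nonadaptive.

Fix a small $\varepsilon>0$.

**Step 1: A Bayesian problem.** Let $\Sigma=\sqrt s\,XX^\top$, where $X\in\mathbb R^{p\times d}$ has independent rows $x_i$ and a density $f_0^2$ as in Lemma 3.1. We will choose $s$ and the prior so that $\|X\|_F\le p$ always, and so that

$$
\Sigma\in\mathcal M\quad\text{and}\quad\|X\|_2^2\le(1+C\varepsilon)p\qquad\text{with overwhelming probability}. \tag{12}
$$

Write the $t$-th value read as $Y_t=\sqrt s\langle x_{a_t},x_{b_t}\rangle+Z_t$. No entry is read twice, so the $Z_t$ are independent standard normal variables. They are independent of $X$ and of the random seed of the algorithm. This is the setting of Lemma 3.2, with $\omega$ consisting of $X$ and the seed.

For $h>0$, introduce an observation $Y'=\sqrt h\,X+N'$ with fresh standard Gaussian noise. It is hidden from the algorithm. Let $\mathcal D$ consist of the seed, the values $Y_t$, and $Y'$. The positions read are functions of $\mathcal D$. Hence the posterior density is proportional to

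$$
f_0(X)^2\exp\Big(-\frac12\|Y'-\sqrt hX\|_F^2-\frac12\sum_t\big(Y_t-\sqrt s\langle x_{a_t},x_{b_t}\rangle\big)^2\Big).
$$

Let $M=M(\mathcal D)$ be the matrix of Lemma 3.1 for this density. The estimator $\hat X=h^{-1/2}\hat V\hat V^\top Y'$ satisfies

$$
\mathbb E\|X-\hat X\|_F^2=\mathbb E\|(I-\hat V\hat V^\top)X\|_F^2+d^2/h .
$$

On the event in (12), $\|(I-\hat V\hat V^\top)X\|_F^2\le(1+C\varepsilon)pd\,\mathcal L$. Lemma 3.1 therefore gives

$$
(1+C\varepsilon)\mathcal R\ge\frac1p\,\mathbb E\operatorname{tr}M^{-1}-\frac d{hp}-o(R(c)). \tag{13}
$$

Let $\Gamma_i=-d^{-1}\Delta_{x_i}\log f_0^2$, where $\Delta$ is the Laplacian. Differentiation gives

$$
M_{ii}=h+\mathbb E\Big[\Gamma_i+\sum_jS_{ij}\frac{\|x_j\|^2}d+\mathbf 1\{(i,i)\text{ is read}\}\Big(\frac{4s\|x_i\|^2}d-2\sqrt s\,E_{ii}\Big)\Bigm|\mathcal D\Big]. \tag{14}
$$

For $a_t\ne b_t$ it gives

$$
M_{a_tb_t}=\mathbb E\Big[\frac sd\langle x_{a_t},x_{b_t}\rangle-\sqrt s\,Z_t\Bigm|\mathcal D\Big]. \tag{15}
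$$

All other entries of $M$ vanish.

**Step 2: Case (a).** By the Schur–Horn theorem, there is a matrix $X_0$ with $X_0^\top X_0=pI$ whose rows all have norm $\sqrt d$. Take $X=X_0+\varepsilon\Xi$. The entries of $\Xi$ are independent, with a fixed even density that is the square of a smooth nonnegative function supported in $[-1,1]$.

The rows of $X$ have norm at most $(1+\varepsilon)\sqrt d$. By (F2), its singular values lie in $(1\pm C\varepsilon)\sqrt p$ with overwhelming probability. Since $\mu\ge2$, (12) holds with $\sqrt s=\delta/((1-C\varepsilon)^2p)$.

Take $h=\varepsilon c$. We have $\mathbb E\Gamma_i\le C\varepsilon^{-2}$. Also $\mathbb E[Z_t\mathbf 1\{a_t=b_t\}]=0$, because each position is chosen before its noise is seen. By (14),

$$
\frac1p\,\mathbb E\operatorname{tr}M\le\varepsilon c+C\varepsilon^{-2}+(1+\varepsilon)^2s(2n+4)\le(2+C\varepsilon+o(1))\,c .
$$

Jensen's inequality and (13) give $\mathcal R\ge(1-C\varepsilon-o(1))/(2c)$. Letting $\varepsilon\downarrow0$ settles case (a).

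**Step 3: The prior in cases (b) and (c).** Put $\nu=1+d^{-1/4}$ in case (b) and $\nu=\mu/2$ in case (c). In both cases $\sqrt{\nu d}-\sqrt d\to\infty$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,-1]$ and zero on $[0,\infty)$. Give each row the density proportional to

$$
\chi_0(x)^2e^{-\|x\|^2/2},\qquad\chi_0(x)=\chi(\|x\|-\sqrt{\nu d}).
$$

The standard Gaussian measure $q$ of $\{\|x\|>\sqrt{\nu d}-1\}$ tends to zero. Hence the row density is eventually at most twice the Gaussian density. Moreover $\|x_i\|^2\le\nu d$, and $\mathbb Ex_ix_i^\top=\varsigma I$ with $\varsigma\to1$.

By (F2), $\|X^\top X/p-I\|_2\le\varepsilon$ with overwhelming probability. Thus (12) holds with $\sqrt s=\delta/((1-\varepsilon)p)$. Put $c'=sn=c/(1-\varepsilon)^2$. Since $c$ is bounded, (A) gives $s\nu d\log p\to0$.

We need two estimates for this prior. First,

$$
\Gamma_i-1=\frac2d\Big(\frac{\|\nabla\chi_0\|^2}{\chi_0^2}-\frac{\Delta\chi_0}{\chi_0}\Big).
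$$

Here $\|\nabla\chi_0\|\le C$ and $|\Delta\chi_0|\le Cd$, and both vanish outside a set of Gaussian measure $q$. It follows that $\mathbb E|\Gamma_i-1|\le Cq\to0$. Second, Gaussian tail bounds conditional on $x_j$, with a union bound, give

$$
\mathbb E\max_{i\ne j}\langle x_i,x_j\rangle^2\le C\nu d\log p. \tag{16}
$$

**Step 4: Comparing $M$ with $\mathcal B$.** Fix $h\in(0,1/2)$. For an off-diagonal position $(a,b)$ that was read, (15) gives

$$
M_{ab}-\mathcal B_{ab}=s(1+1/d)\,\mathbb E[\langle x_a,x_b\rangle\mid\mathcal D]-s\langle x_a,x_b\rangle .
$$

By (16), the off-diagonal part of $M-\mathcal B$ has expected squared Frobenius norm at most $CTs^2\nu d\log p=o(p)$. Its expected nuclear norm is therefore $o(p)$.

For the diagonal we claim that

$$
\frac1p\sum_i\mathbb E\,(M_{ii}-h-1-r_i)_+\to0 .
$$

In (14), the term $\Gamma_i-1$ is negligible by Step 3. The term from a diagonal query has mean modulus at most $4s\nu+2\sqrt s\to0$. It remains to consider $\sum_jS_{ij}(\|x_j\|^2/d-1)$.

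In case (b), this sum is at most $(\nu-1)r_i$, whatever the algorithm does. In case (c), $S$ is independent of $X$, so the mean modulus of the sum given $S$ is at most $|\varsigma-1|r_i+C\sqrt{sr_i}$. Since $\sum_ir_i\le2c'p$, the claim follows in both cases.

Let $M'$ be obtained from $M$ by replacing each $M_{ii}$ with $\max\{M_{ii},\,h+1+r_i\}$. We have shown that

$$
M'\succeq M\succ0,\qquad\mathbb E\|M'-hI-\mathcal B\|_*=o(p). \tag{17}
$$

**Step 5: Analytic continuation.** Fix $L\ge1$. On the half-plane $\operatorname{Re}z>h$, define

$$
F_p(z)=\frac1p\,\mathbb E\Big[\operatorname{tr}(M'_{\mathcal I\mathcal I}+z-h)^{-1}-\sum_{i\in\mathcal I}g_i(z)\Big].
$$

Because $M'\succ0$ and $|g_i|\le1$, these functions are holomorphic and locally bounded uniformly in $p$. By (17) and Lemma 3.2, $F_p(1+\mathrm i\eta)\to0$ for every large enough $\eta$. Vitali's theorem then gives $F_p(2h)\to0$.

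By monotonicity of the inverse and eigenvalue interlacing, $\operatorname{tr}M^{-1}\ge\operatorname{tr}(M'_{\mathcal I\mathcal I}+h)^{-1}$. Thus (13) yields

$$
(1+C\varepsilon)\mathcal R\ge\frac1p\,\mathbb E\sum_{i\in\mathcal I}g_i(2h)-o(1). \tag{18}
$$

Lemma 3.3 applies to every realized pattern. The right side of (18) is therefore at least $R(c')-2h-2c'/L-o(1)$. Let $p\to\infty$, and then let $h\downarrow0$, $L\uparrow\infty$ and $\varepsilon\downarrow0$. On bounded intervals $R$ is uniformly continuous and bounded away from zero. Hence $\mathcal R\ge(1-o(1))R(c)$. $\square$

### A.7 Proof of Theorem 4.1

Part 1 follows from (11), whose two sides agree when all $|\lambda_j|=\delta$.

For part 2, apply (18) with $L=2c'+1$. With probability tending to one, every $r_i\le2c'+o(1)$, and $\mathcal I$ contains all indices. By (7), $m=\max_im_i$ then satisfies

$$
\frac m{1-m}\le2h+(2c'+o(1))\,m .
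$$

As $p\to\infty$ and then $h,\varepsilon\downarrow0$, this forces $1-m\ge\min\{1,1/(2c)\}$ in the limit. Since every $g_i\ge1-m$, the result follows from (18). $\square$

### A.8 Proof of Theorem 4.2

Write $\Sigma=\lambda xx^\top/p$, with $\|x\|^2=p$ and $x_i^2\le\mu$. Statements about $x$ are understood up to a global sign. Fix a large integer $K$. Choose disjoint uniformly random sets $A$ and $J'$ with

$$
|A|=\lceil\sqrt{np}\,\rceil,\qquad|J'|=Kn_0,\qquad n_0=\Big\lfloor\frac T{p+K|A|}\Big\rfloor=(1-o(1))n .
$$

Read $\hat\Sigma_{A,J'}$. Since $|J'|=o(|A|)$, the computation in Step 1 of A.5 applies to its Gram matrix. It gives the form $yy^\top+|A|(I+o_P(1))$, where $\|y\|^2$ has order at least $|A|$ and $y$ is asymptotically parallel to $x_{J'}$. By the Davis–Kahan theorem, the top right singular vector $\hat x$, scaled to squared norm $Kn_0$, satisfies $\|\hat x-x_{J'}\|^2=o_P(n)$.

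Let $J$ index the $n_0$ largest values $|\hat x_j|$, and put $b=\|\hat x_J\|^2/n_0\ge1$. Read the columns $J$, which keeps the total within the budget. Form $u=\hat\Sigma_{:,J}\hat x_J/\|\hat x_J\|$, with the coordinates in $A\cup J'$ set to zero. Then

$$
\|u-ax-\xi\|=o_P\big((1+a)\sqrt p\big),\qquad a^2\ge(1-o_P(1))\,bc .
$$

Here $a\ge0$ is determined by $\Sigma$ and the first stage, and $\xi$ is a standard normal vector independent of the first stage. In particular, $\|u\|^2/p=(1+o_P(1))(1+a^2)$.

**Case 1: $\|u\|^2/p\ge1+3c/2$.** Return the direction of $u$. Its loss is at most $1/(1+3c/2)+o_P(1)$.

**Case 2: $\|u\|^2/p<1+3c/2$.** Now $c-o_P(1)\le a^2\le3c/2+o_P(1)$, and $b\le2$ outside an event of vanishing probability. Let $\Pi$ clip each coordinate to $[-\sqrt2,\sqrt2]$. Since $\hat x_j^2\le2$ off $J$, we have $\|\hat x-\Pi\hat x\|^2\le2n_0$.

The mean of $(|x_j|-\sqrt2)_+^2$ over $J'$ is within $o_P(1)$ of its mean over all indices, by Chebyshev's inequality and $\mu=o(n)$. Hence

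$$
\|x-\Pi x\|^2\le(2/K+o_P(1))\,p .
$$

Put $\hat a=(\|u\|^2/p-1)_+^{1/2}$ and $w=\hat au/(1+\hat a^2)$. Then $\|w-x\|^2/p\le1/(1+c)+o_P(1)$.

Each $\xi_i$ has, with probability bounded below, the sign of $x_i$ and modulus at least $3(1+a^2)/a$. Therefore $\|w-\Pi w\|^2\ge(\kappa_0-o_P(1))p$ for some $\kappa_0>0$ depending only on $c$. Since $\Pi$ is the projection onto a convex set,

$$
\|\Pi w-\Pi x\|^2\le\|w-\Pi x\|^2-\|w-\Pi w\|^2 .
$$

Return the direction of $\Pi w$. Its loss is at most

$$
\frac{\|\Pi w-x\|^2}p\le\frac1{1+c}-\kappa_0+O(K^{-1/2})+o_P(1).
$$

For large $K$, both cases improve on $R(c)=1/(1+c)$ by a fixed amount. The estimates are uniform over $\mathcal M$ and the loss is bounded, so the theorem follows. $\square$

## References

[1] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7 (1970) 1–46.

[2] Y. Yu, T. Wang, R. J. Samworth. A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102 (2015) 315–323.

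[3] D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM* 54 (2007).

[4] H. Zhang, X. Guo, X. Chang. Randomized spectral clustering in large-scale stochastic block models. *J. Comput. Graph. Statist.* 31 (2022) 887–906.

[5] J. Deng, D. Huang, Y. Ding, Y. Zhu, B. Jing, B. Zhang. Subsampling spectral clustering for stochastic block models in large-scale networks. *Comput. Statist. Data Anal.* 189 (2024) 107835.

[6] H. Qing. A subsampled Davis–Kahan bound for large-scale eigenspace estimation. arXiv:2609.09211.

[7] V. Koltchinskii, K. Lounici, A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39 (2011) 2302–2329.

[8] A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix completion and approximation. arXiv:1407.3619.

[9] R. Bhattacharjee, C. Musco, D. Rutkowski. Sublinear time eigenvector approximation via column sampling. arXiv:2608.00840.

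[10] N. Menand, E. Waingarten. Locally approximating the top eigenvector of bounded entry matrices. arXiv:2607.08556.

[11] M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173 (2019) 859–929.

[12] J. K. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*, 2022.

[13] A. Guionnet, J. Ko, F. Krzakala, L. Zdeborová. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

[14] S.-Y. Yun, A. Proutière. Optimal sampling and clustering in the stochastic block model. *NeurIPS*, 2019.

[15] L. Bacharach, C. Fritsche, U. Orguner, E. Chaumette. A tighter Bayesian Cramér–Rao bound. *ICASSP*, 2019.

[16] A. Saade, F. Krzakala, L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. *NeurIPS*, 2014.

[17] O. Ajanki, L. Erdős, T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.* 261 (2019).

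[18] F. Benaych-Georges, R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111 (2012) 120–135.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.* 3 (2011) 115–126.

[21] P. von Soosten, S. Warzel. Random characteristics for Wigner matrices. arXiv:1906.10677.

[22] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6 (1996) 587–600.

[23] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.
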